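# Robust cross–validation after imputation: a sharp threshold in the amount of missing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

With responses missing at random, the imputed local $M$–smoother is computed from a sample completed by a pilot fit. Its smoothing parameter may be chosen through a robust scale of the leave–one–out residuals of that sample. Let $b$ be the breakdown point of the scale and $p(\mathbf x)$ the response probability. For Gaussian or nearest neighbor weights, with no lower limit on the amount of smoothing, we show that the resulting estimator is consistent if $b+E(1-p(\mathbf X))^2<1$ and inconsistent if this quantity exceeds 1. For the MAD and a constant $p$, the transition is at 70.7% of missing responses.

We assume homoscedastic errors with a smooth symmetric unimodal density and a compactly supported pilot kernel. Consistency is proved for scores with positive derivative. Inconsistency also holds for the Huber and bisquare scores, and above dimension three we prove it for undersmoothed pilots. With a pilot bandwidth of optimal order, the threshold disappears from dimension five on, for smooth models whose gradient is almost everywhere nonzero. Using only the residuals of the complete cases removes it in every dimension.

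*AMS Subject Classification:* Primary 62G35, Secondary 62G08.
*Key words and phrases:* Breakdown Point, Cross–Validation, Imputation, Missing Data, Nonparametric Regression.

## 1 Introduction

Consider responses and covariates $\mathbf x_i\in[0,1]^d$ related by

$$y_i=m(\mathbf x_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$

where $y_i$ is recorded only when an indicator $\delta_i$ equals 1. The triples $(\mathbf x_i,\delta_i,\varepsilon_i)$ are independent copies of $(\mathbf X,\delta,\varepsilon)$, the error $\varepsilon$ is independent of $(\mathbf X,\delta)$, and $P(\delta=1|\mathbf X)=p(\mathbf X)$.

One way to estimate $m$ is to fill the gaps with a pilot fit and smooth the completed sample. Linear estimators of this kind were studied by Chu and Cheng (1995) and González–Manteiga and Pérez–González (2004). Boente, González–Manteiga and Pérez–González (2009) gave a robust version, the imputed local $M$–smoother, and derived its asymptotic behavior for deterministic bandwidths. For practical use, they proposed selecting the second bandwidth by robust cross–validation on the completed sample. One of their two criteria averages a bounded loss. The other, taken from Bianco and Boente (2007), adds the squares of a robust location and a robust scale of the residuals. It did slightly better in their simulations and remains in use for complete data; see Bianco et al. (2024).

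The theory that we know for such selectors concerns complete samples. Li (1984) proved consistency of cross–validated nearest neighbor estimators, Zheng and Yang (1998) did so for a median criterion, and Leung (2005) studied the optimality of criteria that average a robust loss. Some failures of least squares cross–validation are also known. In density estimation it selects a zero bandwidth when there are too many ties (Silverman, 1986, p. 52; Chiu, 1991). In regression it can nearly interpolate under strongly correlated errors (Hart, 1991).

Our question is how many responses may be imputed before the second criterion stops giving a consistent estimator. One might expect the answer to be one half, since a high breakdown scale tends to zero when most residuals do. This is the exact fit phenomenon; see Rousseeuw and Leroy (1987). However, the relevant quantity turns out to be the probability that a case and its nearest neighbor are *both* missing.

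When this probability exceeds one minus the breakdown point, interpolation and reasonable smoothing both drive the criterion to zero, and the faster one is selected. Interpolation leaves residuals about as large as the change in the pilot between adjacent points. Our main technical step shows that no fit based on many neighbors can follow the pilot more closely than the order of the pilot's standard deviation. This comparison gives both the threshold and its dependence on the dimension. Unlike the failures mentioned above, this one is caused by the robustness of the criterion: on the same completed sample, the averaged criterion remains consistent.

Section 2 describes the estimators and the selector. The threshold is established in Section 3, and Section 4 gives two selectors that avoid it. Section 5 contains some final comments. All proofs are in the Appendix.

## 2 The Estimators and the Selector

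### 2.1 Simplified and Imputed Local $M$–Smoothers

Let $\psi$ be a score function and $\widehat s(\mathbf x)$ a scale estimator. Let $w_l(\mathbf x)$ be proportional to $\delta_lK((\mathbf x_l-\mathbf x)/h)$, with sum one. The pilot, or simplified smoother, $\widehat m_{\rm S}(\mathbf x)$ is a solution in $t$ of

$$\sum_{l=1}^n w_l(\mathbf x)\,\psi\Big(\frac{y_l-t}{\widehat s(\mathbf x)}\Big)=0. \tag{2}$$

The completed responses are $\widehat y_j=\delta_jy_j+(1-\delta_j)\widehat m_{\rm S}(\mathbf x_j)$. The imputed smoother $\widehat m_{\rm I}(\mathbf x,k)$ solves

$$\sum_{j=1}^n W_j(\mathbf x,k)\,\psi\Big(\frac{\widehat y_j-t}{\widehat s(\mathbf x)}\Big)=0. \tag{3}$$

If (2) or (3) has several solutions, we take one closest to the corresponding weighted median. The weights $W_j$ have sum one and are indexed by an effective number of neighbors $k=n\gamma^d$. We consider two families.

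**(G)** *Gaussian weights.* $W_j$ is proportional to $\exp\{-\|\mathbf x_j-\mathbf x\|^2/(2\gamma^2)\}$, and $k>0$ is real. In this case we put $q=1$.

**(N)** *Nearest neighbor weights.* $W_j=1/k$ for the $k$ covariates closest to $\mathbf x$, and $k\ge q$ is an integer. The lower limit $q\ge1$ is fixed.

The search set $\mathcal K_n$ consists of all such $k$ with $\gamma\le n^{-a_0}$, where $a_0$ is given in **H4** below.

### 2.2 Cross–Validation on the Completed Sample

Let $\widehat m_{\rm I}^{-i}$ be the solution of (3) when the pair $(\mathbf x_i,\widehat y_i)$ is removed, and let $u_i=u_i(k)=\widehat y_i-\widehat m_{\rm I}^{-i}(\mathbf x_i,k)$. Denote by $\mu_n$ the median of $u_1,\dots,u_n$ and by $G_n$ the empirical distribution function of the $|u_i-\mu_n|$. The criterion is

$$RCV_2(k)=\mu_n^2+S(G_n)^2. \tag{4}$$

Up to a positive normalizing constant, $S$ is one of the following scales.

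- An $M$–scale, $S(G)=\inf\{s>0:\int\rho(t/s)\,dG(t)\le b\}$, with $0<b\le1/2$. Here $\rho=I_{(1,\infty)}$, or $\rho$ is continuous and nondecreasing with $\rho(0)=0$ and $\rho=1$ on $[1,\infty)$. The first choice with $b=1/2$ is the MAD.
- Huber's $\tau$–scale, $S(G)^2=\int\min\{t^2,c_0^2\,{\rm med}(G)^2\}\,dG(t)$ with $c_0>0$. In this case $b=1/2$.

In both cases $b$ is the breakdown point. Since a minimum need not be attained, $\widehat k$ denotes any element of $\mathcal K_n$ at which the criterion is within $1/n$ of its infimum.

Let $f$ be the density of $\mathbf X$. We call the estimator *consistent* when

$$\mathcal L_n=\int\min\{|\widehat m_{\rm I}(\mathbf x,\widehat k)-m(\mathbf x)|,1\}\,f(\mathbf x)\,d\mathbf x\xrightarrow{p}0 .$$

The results are expressed through the strictly decreasing sequence

$$\nu_j=E\,(1-p(\mathbf X))^j,\qquad j\ge1 .$$

## 3 Asymptotic Properties of the Selector

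### 3.1 Inconsistency above the Threshold

Write $v=(nh^d)^{-1/2}$. The following assumptions will be used.

**H1.** On $[0,1]^d$, $f$ and $p$ are continuous, $f>0$, $0<p<1$, and $m$ is Lipschitz.

**H2.** The error density $f_0$ is even and strictly decreasing on $[0,\infty)$. It has three continuous integrable derivatives.

**H3.** $\psi$ is odd, bounded, Lipschitz and nonnegative on $[0,\infty)$, and $t\psi'(t)$ is essentially bounded. Moreover, $\psi(t)=\psi'(0)t+O(|t|^3)$ at zero, with $\psi'(0)>0$.

**H4.** $K$ is Lipschitz, positive on the open unit ball and zero elsewhere. For some $1/(d+6)<a_0\le a_1<1/d$, we have $P(n^{-a_1}\le h\le n^{-a_0})\to1$.

**H5.** For some $s_0>0$, $\sup_{\mathbf x}|\widehat s(\mathbf x)-s_0|=O_p\{(h^2+v)\log n\}$.

**H6.** $\psi$ is continuously differentiable and $\psi'>0$.

**H7.** $P(h\le n^{-a})\to1$ for some $a>(d-2)/d^2$.

**Remark 3.1.1.** The pilot bandwidth may depend on the data in any way. Normal, symmetric contaminated normal and Cauchy errors satisfy **H2**. The Huber and bisquare scores satisfy **H3**, and $\psi=\tanh$ also satisfies **H6**. The local MAD satisfies **H5**, by Lemma A.3.

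Assumption **H7** makes $v$ larger than the spacing $n^{-1/d}$ of the covariates. It follows from **H4** when $d\le3$. It holds in every dimension if $h$ has order $n^{-1/(d+2)}$, the order used for asymptotic normality by Boente et al. (2009).

**Proposition 3.1.1.** *Assume **H1** to **H5** and **H7**, and let $b+\nu_{q+1}>1$.*

*a) Both $\widehat k$ and $1/\mathcal L_n$ are bounded in probability. In particular, the estimator is inconsistent.*

*b) Assume also **H6**. For the weights (N), $P(b+\nu_{\widehat k+1}\ge1)\to1$. For the weights (G), $\widehat k\xrightarrow{p}0$ and, for every bounded Lipschitz function $\phi$,*

$$\int\phi\big(\widehat m_{\rm I}(\mathbf x,\widehat k)-m(\mathbf x)\big)f(\mathbf x)\,d\mathbf x\xrightarrow{p}E\,\phi(\delta\varepsilon). \tag{5}$$

By (5), the final estimator reproduces the raw errors, outliers included, on a proportion $E\,p(\mathbf X)$ of the design space. Taking $\phi(t)=\min(t^2,M)$ and letting $M$ grow shows that its integrated squared error diverges in probability if $E\varepsilon^2=\infty$.

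**Remark 3.1.2.** Let $Q_\beta$ be the $\lceil\beta n\rceil$–th smallest of the $|u_i|$. The proof uses the criterion only through the inequalities

$$c\,Q_{1-b}^2\le RCV_2\le C_\beta\,Q_\beta^2,\qquad 1-b<\beta<1. \tag{6}$$

The second one holds for any scale equivariant criterion that stays bounded, uniformly in $n$, when a proportion $\beta$ of the residuals lies in $[-1,1]$. Thus the property that causes the failure is the one that gives breakdown point $b$.

### 3.2 Consistency below the Threshold

The next result shows that the threshold is sharp.

**Proposition 3.2.1.** *Assume **H1** to **H6**, and let $b+\nu_{q+1}<1$. Then $\widehat k\xrightarrow{p}\infty$ and $\mathcal L_n\xrightarrow{p}0$.*

For a constant $p$, the critical missing proportion is $(1-b)^{1/(q+1)}$. Table 1 gives some values.

| | $q=1$ | $q=2$ | $q=5$ | $q=10$ |
|---|---|---|---|---|
| $b=1/2$ | 0.707 | 0.794 | 0.891 | 0.939 |
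| $b=1/4$ | 0.866 | 0.909 | 0.953 | 0.974 |

Table 1: Critical proportion of missing responses when $p$ is constant.

**Remark 3.2.1.** Under **H1** to **H7**, take the MAD, the weights (N) with $q=1$, and a constant $p$. Below 70.7% of missing responses, the selected number of neighbors diverges. Between 70.7% and 79.4%, it equals one with probability tending to one.

If $p$ is not constant, $\nu_{q+1}$ can be arbitrarily close to $\nu_1$. For every $q$, the failure is then possible with an overall missing proportion barely above one half.

The simulations of Boente et al. (2009) do not conflict with these results. There $(1-p(x))^2\le0.49$, and small bandwidths were excluded from the search.

### 3.3 The Effect of the Dimension

For twice differentiable regression functions, the optimal order of $h$ is $n^{-1/(d+4)}$. This order satisfies **H7** exactly when $d\le3$. In higher dimensions the conclusion changes.

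**Proposition 3.3.1.** *Assume **H1** to **H6**, with $d\ge5$ and $a_0<1/(d+4)$. Let $f$ and $p$ be Lipschitz, $K$ even, and $m$ twice continuously differentiable with $P(\nabla m(\mathbf X)=\mathbf 0)=0$. Suppose that $h\,n^{1/(d+4)}$ is bounded away from zero and infinity in probability. Then $\widehat k\xrightarrow{p}\infty$ and $\mathcal L_n\xrightarrow{p}0$, whatever the value of $b+\nu_{q+1}$.*

## 4 Selectors without a Threshold

Let $RCV_2^{\rm C}$ be the criterion (4) computed only from the residuals with $\delta_i=1$. The imputed values still enter the fit, so no additional smoothing is needed. Consider also the averaged criterion of Boente et al. (2009),

$$RCV_1(k)=\frac1n\sum_{i=1}^n\min\{u_i^2/\widehat\sigma^2,\;c_0^2\},$$

where $\widehat\sigma$ does not depend on $k$ and converges in probability to a positive constant.

**Proposition 4.1.** *Assume **H1** to **H6**. If $\widehat k$ is selected by $RCV_2^{\rm C}$ or by $RCV_1$, then $\widehat k\xrightarrow{p}\infty$ and $\mathcal L_n\xrightarrow{p}0$, in every dimension and whatever the missing proportion.*

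## 5 Concluding Remarks

Under **H1** to **H7**, the breakdown point that criterion (4) can afford on a completed sample is limited by the missingness. For $q=1$ the limit is $E\{p(\mathbf X)(2-p(\mathbf X))\}$. A fixed lower limit on the number of neighbors only moves the threshold. By Lemma A.5 b), a lower limit tending to infinity restores consistency. The criterion $RCV_2^{\rm C}$ does so without another tuning sequence.

We have not treated the boundary case $b+\nu_{q+1}=1$ under **H7**, dimension four with a pilot of optimal order, or consistency for scores that violate **H6**. All the results are asymptotic, and no simulation study is reported.

## A Appendix: Proofs

### A.1 Preliminaries

Throughout, **H1** to **H5** hold, and $c,C$ are positive constants that may change from line to line. The symbol $\widetilde O$ allows a power of $\log n$. Bounds written with $O$ or $\widetilde O$ hold with probability tending to one, uniformly in all indices and smoothing parameters. Put

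$$m_i=m(\mathbf x_i),\quad \widehat m_i=\widehat m_{\rm S}(\mathbf x_i),\quad w_{il}=w_l(\mathbf x_i),\quad \psi_s(t)=\psi(t/s),\quad \ell=(n^{-1}\log^2n)^{1/d}.$$

By **H3**, $\|\psi_s-\psi_{s'}\|_\infty\le C|s-s'|$ for $s,s'$ near $s_0$.

Let $\mathbf x_{n+1},\dots,\mathbf x_{2n}$ be independent *test points* with density $f$, independent of the data. The integrals in $\mathcal L_n$ and (5) differ by $O_p(n^{-1/2})$ from the corresponding averages over these points. For $i\le2n$, let $W_{ij}$, $j\le n$, be the weights at $\mathbf x_i$, computed without case $i$ when $i\le n$. Let $j(i)$ be the nearest neighbor of $\mathbf x_i$ among the cases used.

The *design* consists of all covariates and indicators. Probabilities involving the errors are conditional on it. Given a tolerance $\alpha>0$, a property holds *for most $i$* if, for large $n$ and with probability at least $1-\alpha$, it fails for at most $\alpha n$ indices. By Markov's inequality, it suffices that it fail for each $i$ with probability at most $\alpha^2/2$.

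We use the inequality of McDiarmid (1989). If changing any one of $n$ independent variables changes $T$ by at most $\Delta/n$, then $P(|T-ET|>t)\le2\exp(-2nt^2/\Delta^2)$.

*The design.* Call a ball of radius $r$ *balanced* if, apart from its center, it contains at least $c_1nr^d$ complete cases, at least $c_1nr^d$ incomplete cases, and at most $c_2nr^d$ of the $2n$ points. Call $i$ *$M$–regular* if all balls centered at $\mathbf x_i$ with radius in $[(M/n)^{1/d},1]$ are balanced.

Choose $c_1$ small and $c_2\ge1$ large. Chernoff's bound, summed over dyadic radii, shows that $i$ fails to be $M$–regular with probability at most $Ce^{-cM}$. Applied to a partition into cubes of side $c\ell$, it also shows that, with probability tending to one, every ball with center in $[0,1]^d$ and radius in $[\ell,1]$ is balanced. We work on this event. On it, $w_{il}\le Cv^2$ and $\sum_iw_{il}\le C$.

Put $c_3=c_2^{-1/d}$. If $i$ is $M$–regular and $k\ge c_2M$, then

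$$\max_jW_{ij}\le C/k,\qquad W_{ij}\ge c/k\quad\text{when }0<\|\mathbf x_j-\mathbf x_i\|\le c_3\gamma, \tag{A.1}$$

with constants that do not depend on $M$. For (N), this holds because the ball of radius $c_3\gamma$ contains at most $k$ points. For (G), summation over annuli shows that the normalizing constant has exact order $k$.

*Reduction to finitely many weights.* For (G), the total weight of the $l$ points closest to $\mathbf x_i$ is a nonincreasing function of $\gamma$. The sum of these functions over $i$ and $l$ has variation at most $2n^2$. Hence $\mathcal K_n$ splits into $O(n^4)$ intervals, determined by the design, on each of which $k$ and every row of $W$ vary by at most $n^{-2}$, the rows in the $\ell^1$ norm.

We replace $k$ by a representative of its interval, and $h$ by the closest point of a grid of mesh $n^{-3}$. With $\bar\gamma=\max(\gamma,\ell)$, we then delete the weights at distance greater than $\bar\gamma\log n$ and renormalize. Since $\|\mathbf x_{j(i)}-\mathbf x_i\|\le\ell$, the deleted mass is at most $n\exp\{-(\log^2n-1)/2\}$. For (N), only $h$ has to be changed.

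With the modified weights, the original estimators solve (2) and (3) up to $O(1/n)$. Uniformity in $(h,k)$ now requires only a union bound over polynomially many values.

Each row and column of $W$ has $\widetilde O(n\bar\gamma^d)$ nonzero entries. Each entry is $\widetilde O(1/(n\bar\gamma^d))$, by (A.1) if $k\ge c_2\log^2n$ and trivially otherwise. Therefore

$$\max_j\sum_iW_{ij}=\widetilde O(1). \tag{A.2}$$

For $k\le k_0$, with $k_0$ fixed, rows and columns have $\widetilde O(1)$ nonzero entries. McDiarmid's inequality then gives the following fact.

**(LLN)** Let $T_i$ be uniformly bounded variables, each depending only on the design, $k$, $\varepsilon_i$ and $\{\varepsilon_j:W_{ij}>0\}$. Then $n^{-1}\sum_i(T_i-ET_i)\xrightarrow{p}0$, uniformly in $k\le k_0$. For empirical distribution functions, monotonicity makes the convergence uniform in the argument as well.

**Lemma A.1.**

*a) For fixed $j$, the proportion of cases that are missing together with their $j$ nearest neighbors tends in probability to $\nu_{j+1}$. The proportion with $\delta_i=\delta_{j(i)}=1$ tends to $E\,p(\mathbf X)^2$. The proportion of test points with $\delta_{j(i)}=1$ tends to $E\,p(\mathbf X)$.*

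*b) Given $\alpha$ and $0<k_1<k_0$, there is $\lambda>0$ such that, for most $i$, $W_{ij(i)}\ge\lambda$ for all $k\le k_0$. For (G), we can also require $\max_j\delta_jW_{ij}\ge\lambda$ for all $k\in[k_1,k_0]$.*

*c) For (G), given $\alpha$ and $\eta>0$, there is $k_1>0$ such that, for most $i$,*

$$\sup_{k\le k_1}\ \sum_{j\ne j(i)}W_{ij}\,(1+n^{1/d}\|\mathbf x_j-\mathbf x_i\|)\le\eta .$$

PROOF. a) Condition on the covariates. The neighbors involved are within distance $\ell$, so each $\delta_j$ affects $\widetilde O(1)$ terms. McDiarmid's inequality, the uniform continuity of $p$ and the law of large numbers give the result.

b) For (N), take $\lambda=1/k_0$. For (G), the normalizing constant increases with $k$ and has bounded mean at $k_0$. The distance from $\mathbf x_i$ to the closest other complete case is $O_p(n^{-1/d})$. These two facts give the second claim, and the first one at $k=k_0$. Finally, $W_{ij(i)}$ is nonincreasing in $k$.

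c) The variable $R=n^{1/d}\|\mathbf x_{j(i)}-\mathbf x_i\|$ is bounded in probability. Bound $W_{ij}$ by $W_{ij}/W_{ij(i)}$, which increases with $k$. Given $\mathbf x_i$ and $R\le M$, the supremum has mean at most

$$C\int_R^\infty(1+r)\,r^{d-1}\exp\{-(r-R)^2/(2k_1^{2/d})\}\,dr .$$

This tends to zero with $k_1$, uniformly in $R\le M$. □

**Lemma A.2.** *The inequalities (6) hold, and $S$ is monotone for the stochastic order. Let $G_0$ and $G_1$ be distribution functions on $[0,\infty)$ that are continuous and strictly increasing there, an atom at zero being allowed. Then $S$ is weakly continuous at $G_0$, and $S(G_0)>0$ if and only if $G_0(0)<1-b$. If $S(G_0)>0$ and $G_1<G_0$ on $(0,\infty)$, then $S(G_1)>S(G_0)$.*

PROOF. Take the normalizing constant equal to one, and consider first an $M$–scale. Since $\beta>1/2$, we have $|\mu_n|\le Q_\beta$ and $G_n(2Q_\beta)\ge\beta$. Hence

$$\int\rho(t/s)\,dG_n(t)\le\rho(2Q_\beta/s)+1-\beta\le b\qquad\text{for }s>C_\beta Q_\beta .$$

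Conversely, $1-G_n(s)\le\int\rho(t/s)\,dG_n(t)\le b$ for $s>S(G_n)$, so that $Q_{1-b}\le|\mu_n|+S(G_n)$. This proves (6). It also holds for the $\tau$–scale, which lies between $\min(1,c_0)/\sqrt2$ and $c_0$ times ${\rm med}(G_n)$.

The other claims follow from the identities

$$\int\rho(t/s)\,dG(t)=\int_{(0,1]}\{1-G(st)\}\,d\rho(t),\qquad \int\min(t^2,a^2)\,dG(t)=\int_0^a2t\{1-G(t)\}\,dt .$$

Indeed, for $G=G_0$ the first expression is continuous in $s$ and decreases strictly from $1-G_0(0)$ to 0. □

### A.2 Expansions and the Main Lower Bound

Let $A=-\int\psi_{s_0}f_0'$, which is positive by **H2** and **H3**. Define

$$\zeta_j=\psi_{s_0}(\varepsilon_j)/A,\qquad \theta=\psi'(0)/(s_0A),\qquad e=n^{-a_0}+v,\qquad V_i(t)=\sum_jW_{ij}\,\psi_{\widehat s(\mathbf x_i)}(\widehat y_j-t).$$

The $\zeta_j$ are bounded, symmetric and nondegenerate. Write $\|W_i\|^2=\sum_jW_{ij}^2$.

**Lemma A.3.** *The local MAD satisfies **H5**. Moreover, for any scale satisfying **H5**,*

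$$\widehat m_i=\sum_lw_{il}(m_l+\zeta_l)+O(vn^{-c}), \tag{A.3}$$

$$\widehat m_i-\widehat m_j=O(\ell+vn^{-c})\quad\text{if }\|\mathbf x_i-\mathbf x_j\|\le\ell, \tag{A.4}$$

*and, uniformly for $t-m_i=\widetilde O(e)$,*

$$V_i(t)=A\sum_jW_{ij}\big\{\delta_j(\zeta_j+m_j-t)+\theta(1-\delta_j)(\widehat m_j-t)\big\}+O\{(v+\|W_i\|)n^{-c}\}. \tag{A.5}$$

PROOF. Let $F_0$ be the error distribution. Hoeffding's inequality on polynomial grids and a Taylor expansion of $F_0$ give

$$\sup_{\mathbf x,y}\Big|\sum_lw_l(\mathbf x)I(y_l\le y)-F_0\Big(y-\sum_lw_l(\mathbf x)m_l\Big)\Big|=O(h^2+v\log n).$$

Since $f_0>0$, the local MAD satisfies **H5**, and the local median at $\mathbf x_i$ is $m_i+\widetilde O(e)$.

The function $z\mapsto E\psi_s(\varepsilon+z)=\int\psi_s(u)f_0(u-z)\,du$ is odd and has a bounded third derivative. It therefore equals $Az+O(|z|^3+|z||s-s_0|)$. Likewise, $\psi_s(z)=A\theta z+O(|z|^3+|z||s-s_0|)$.

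Suppose that $z=\widetilde O(e)$ and $s-s_0=\widetilde O(h^2+v)$. Then both remainders are $\widetilde O(n^{-3a_0}+ve)$. This is $O(vn^{-c})$, because $v\ge n^{-(1-da_0)/2}$, $a_0>1/(d+6)$ and $e=O(n^{-c})$.

Now let $(a_j)$ be a row $(w_{ij})$ or $(\delta_jW_{ij})$, and let $t-m_i=\widetilde O(e)$. When $a_j>0$, we have $m_j-t=\widetilde O(e)$, and so $\psi_s(y_j-t)-\psi_{s_0}(\varepsilon_j)=O(n^{-c})$. Applying Hoeffding's inequality to these differences, on a grid of values of $(s,t)$, we get

$$\sum_ja_j\psi_s(y_j-t)=A\sum_ja_j(\zeta_j+m_j-t)+O\{(v+\|a\|)n^{-c}\}. \tag{A.6}$$

For $a_j=w_{ij}$, we have $\|a\|\le Cv$ and $\sum_jw_{ij}\zeta_j=O(v\log n)$. Thus (2) has a solution within $\widetilde O(e)$ of $m_i$, and the solution closest to the local median is also that close. Substituting it in (A.6) gives (A.3). Taking $a_j=\delta_jW_{ij}$, and expanding $\psi_s$ for the incomplete cases, gives (A.5).

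Finally, if $\|\mathbf x_i-\mathbf x_j\|\le\ell$, the Lipschitz property of $K$ gives $|w_{il}-w_{jl}|\le C\ell v^2/h$. Only $O(v^{-2})$ of these differences are nonzero. Hence

$$\sum_l(w_{il}-w_{jl})(m_l-m_i)=O(\ell),\qquad \sum_l(w_{il}-w_{jl})\zeta_l=O(\ell v\,h^{-1}\log n).$$

Since $\ell/h=O(n^{-c})$, (A.4) follows. □

The next lemma says that a fit with many neighbors cannot follow the pilot closely.

**Lemma A.4.** *Given $\alpha>0$, there are $k_0$ and $\eta>0$ such that, for large $n$ and with probability at least $1-\alpha$,*

$$\sup_{k\ge k_0}\#\{i\le n:\ \delta_i=0,\ |u_i(k)|\le\eta v\}\le\alpha n .$$

PROOF. Let $I$ be the set of incomplete $M$–regular cases at distance at least $3n^{-a_0}$ from the boundary. For $M$ large, with probability at least $1-\alpha/2$ it omits at most $\alpha n/2$ incomplete cases. Let $k\ge k_0\ge c_2M$, $N=\min(k,nh^d)$ and $\omega_i=\sum_j\delta_jW_{ij}$.

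Since $\psi$ is Lipschitz, $|V_i(\widehat m_i)|\le C|u_i|+O(1/n)$ for $i\in I$. On the other hand, (A.1), (A.3) and (A.5) give

$$V_i(\widehat m_i)=A\,L_i+O(N^{-1/2}n^{-c}),\qquad L_i=B_i+\sum_lc_{il}\zeta_l, \tag{A.7}$$

where $B_i$ does not involve the errors and

$$c_{il}=\delta_lW_{il}+\theta\sum_j(1-\delta_j)W_{ij}w_{jl}-\{\omega_i+\theta(1-\omega_i)\}\,w_{il}.$$

Note that $\sum_lc_{il}=0$ and $|c_{il}|\le C/N$. We claim that

$$\sum_lc_{il}^2\ge c/N. \tag{A.8}$$

Suppose first that $k\le\kappa nh^d$, where $\kappa<1$ is a small constant. There are at least $ck$ complete cases $l$ within distance $c_3\gamma$ of $\mathbf x_i$. For each of them, (A.1) gives $c_{il}\ge c/k-C/(nh^d)\ge c/(2k)$. This proves (A.8) in this case.

Suppose next that $k>\kappa nh^d$, so that $N$ has order $nh^d$. The annulus $c_3\gamma/2\le\|\mathbf x-\mathbf x_i\|\le c_3\gamma$ contains a balanced ball of radius $c_3\gamma/4$. By (A.1), its incomplete cases $j$ have total weight at least $c$. They satisfy $\|\mathbf x_j-\mathbf x_i\|\ge4\lambda h$ for a constant $\lambda\in(0,1/4]$.

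For each such $j$, consider the ball of radius $\lambda h$ centered at

$$\mathbf x_j+(1-2\lambda)\,h\,\frac{\mathbf x_j-\mathbf x_i}{\|\mathbf x_j-\mathbf x_i\|}.$$

It is balanced, and its points are within $(1-\lambda)h$ of $\mathbf x_j$. Its complete cases therefore have total weight $\sum_lw_{jl}\ge c$. They are also farther than $h$ from $\mathbf x_i$, where $w_{il}=0$.

It follows that the sum of the $c_{il}$ over $\|\mathbf x_l-\mathbf x_i\|>h$ is at least $c$. The sum over the remaining $O(nh^d)$ indices is then at most $-c$, and the Cauchy–Schwarz inequality gives (A.8).

By (A.8), the Lyapunov ratio of $\sum_lc_{il}\zeta_l$ is at most $CN^{-1/2}$. The Berry–Esseen theorem gives, for every $\eta'>0$,

$$P(\sqrt N\,|L_i|\le2\eta')\le C(\eta'+N^{-1/2}).$$

Choose a Lipschitz function $\chi$ with $I_{[-1,1]}\le\chi\le I_{[-2,2]}$, and put $T=n^{-1}\sum_{i\in I}\chi(\sqrt NL_i/\eta')$. For $\eta'$ small and $k_0$ large, $ET\le\alpha/4$.

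By (A.2), $\sum_i|c_{il}|=\widetilde O(1)$, so a single error changes $T$ by $\widetilde O(\sqrt N/n)$. Since $N\le n^{1-da_0}$, McDiarmid's inequality shows that $T\le\alpha/2$ for all $(h,k)$ simultaneously, with probability tending to one.

Finally, $v\le N^{-1/2}$. If $\eta$ is a small multiple of $\eta'$, then by (A.7) the inequality $|u_i|\le\eta v$ implies $\sqrt N|L_i|\le\eta'$ for large $n$. □

### A.3 The Errors of the Imputed Smoother

Put $Z_i=\widehat m_{\rm I}^{-i}(\mathbf x_i,k)-m_i$ for $i\le n$, and $Z_i=\widehat m_{\rm I}(\mathbf x_i,k)-m_i$ for the test points. Let

$$\Phi_i(z)=\sum_jW_{ij}\,\psi_{s_0}(\delta_j\varepsilon_j-z).$$

When $W_{ij}>0$, we have $\widehat y_j-m_i=\delta_j\varepsilon_j+\widetilde O(e)$. Consequently,

$$\Phi_i(Z_i)=O(n^{-c}),\qquad |\Phi_i(0)|\le C|Z_i|+O(n^{-c}),\qquad u_i=\delta_i\varepsilon_i-Z_i+O(n^{-c}). \tag{A.9}$$

Under **H6**, $\Phi_i$ has a unique zero $Z_i^0$. Given the design, it is symmetric and independent of $\varepsilon_i$. Also, $\psi_{s_0}(\varepsilon)$ has no atoms, so $\mathcal Q(t)=\sup_aP(|\psi_{s_0}(\varepsilon)-a|\le t)$ tends to zero with $t$. Conditioning on all errors but one gives

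$$\sup_aP(|\Phi_i(0)-a|\le t)\le\mathcal Q(t/\lambda)\quad\text{if }\max_j\delta_jW_{ij}\ge\lambda. \tag{A.10}$$

**Lemma A.5.** *Assume **H6**.*

*a) For every $\eta>0$, $\sup_k n^{-1}\#\{i\le2n:|Z_i-Z_i^0|>\eta\}\xrightarrow{p}0$.*

*b) Given $\alpha,\eta>0$, there is $k_0$ such that $\sup_{k\ge k_0}\#\{i\le2n:|Z_i|>\eta\}\le\alpha n$, for large $n$ and with probability at least $1-\alpha$. In particular, $\widehat k\xrightarrow{p}\infty$ implies $\mathcal L_n\xrightarrow{p}0$.*

*c) Fix $k_0,t,\lambda>0$. Let $J_k(\lambda)$ be the proportion of cases with $\delta_i=0$ and $\max_j\delta_jW_{ij}<\lambda$. Uniformly in $k\le k_0$,*

$$n^{-1}\#\{i:\delta_i=1,\ |u_i|\le t\}\le Ct+o_p(1),$$

$$n^{-1}\#\{i:\delta_i=0,\ |u_i|\le t\}\le J_k(\lambda)+\mathcal Q(Ct/\lambda)+o_p(1).$$

PROOF. a) Suppose that $\sum_jW_{ij}I(|\varepsilon_j|>M)\le1/4$. Choose $M'$ with $\psi_{s_0}(M'-M)>\|\psi\|_\infty/3$. Then $|Z_i^0|\le M'$, and on $[-M'-1,M'+1]$ the derivative $\Phi_i'$ is below a negative constant that depends on $M$. By (A.9), $Z_i-Z_i^0=O(n^{-c})$.

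The number of remaining indices is at most $4\sum_{i,j}W_{ij}I(|\varepsilon_j|>M)$. By (A.2) and McDiarmid's inequality, this is $n\{8P(|\varepsilon|>M)+o_p(1)\}$, uniformly in $k$. Let $M\to\infty$.

b) For some $c_\eta>0$, we have $E\Phi_i(\eta)\le-2c_\eta$ and $E\Phi_i(-\eta)\ge2c_\eta$. By monotonicity and (A.9), $|Z_i|>\eta$ implies that, for large $n$,

$$|\Phi_i(\eta)-E\Phi_i(\eta)|+|\Phi_i(-\eta)-E\Phi_i(-\eta)|\ge c_\eta .$$

Sum the left side over the $M$–regular indices and divide by $n$. For $k\ge c_2M$, the result has mean at most $Ck^{-1/2}$ by (A.1). It is uniformly within $o_p(1)$ of its mean, by (A.2) and McDiarmid's inequality. Take first $M$ and then $k_0$ large.

c) For a complete case, independence gives $P(|\varepsilon_i-Z_i^0|\le2t)\le4tf_0(0)$. The first bound follows from a) and (LLN). For an incomplete case, $|u_i|\le t$ implies $|\Phi_i(0)|\le Ct$ for large $n$, by (A.9). The second bound follows from (A.10) and (LLN). □

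### A.4 Proofs of the Propositions

PROOF OF PROPOSITION 3.1.1. Under **H7**, $\ell=O(vn^{-c})$. Consider a case $i$ that is missing together with its $q$ nearest neighbors. By (A.4), their completed responses are all within $O(vn^{-c})$ of $\widehat y_i$.

For (N) with $k=q$, both the weighted median and a solution of (3) lie in the range of these responses. Hence $u_i=O(vn^{-c})$. For (G), let $k\to0$ with the sample fixed. The weight of $j(i)$ tends to one, and the solution closest to the weighted median tends to $\widehat y_{j(i)}$. The same bound therefore holds for $k$ small enough.

By Lemma A.1 a), the proportion of such cases tends to $\nu_{q+1}>1-b$. The upper bound in (6), together with $1/n\le v^2n^{-da_0}$, gives $RCV_2(\widehat k)=O(v^2n^{-c})$. The lower bound in (6) then shows that

$$\text{at least }(1-b)n\text{ of the residuals }u_i(\widehat k)\text{ are }O(vn^{-c}). \tag{A.11}$$

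a) The proportion of complete cases tends to $1-\nu_1<b\le1-b$. Thus (A.11) forces a fixed positive proportion of the cases to be incomplete and to have residuals $o(v)$. By Lemma A.4, $\widehat k=O_p(1)$.

Now fix $k_0$. By Lemma A.1 a) and b), outside an event of arbitrarily small probability, a fixed positive proportion of the test points has $\delta_{j(i)}=1$ and $W_{ij(i)}\ge\lambda$ for all $k\le k_0$. For these points, the symmetry of $\varepsilon_{j(i)}$ gives

$$P(|\Phi_i(0)|\ge\lambda\eta)\ge\tfrac12P(|\psi_{s_0}(\varepsilon)|\ge\eta),$$

which is positive for small $\eta$. By (LLN) and (A.9), a fixed positive proportion of the test points has $|Z_i|\ge c\lambda\eta$, for every $k\le k_0$. Hence $1/\mathcal L_n=O_p(1)$.

b) For (N), $J_k(1/k_0)\xrightarrow{p}\nu_{k+1}$ for each $k\le k_0$. If $\nu_{k+1}<1-b$, Lemma A.5 c) with $t$ small contradicts (A.11), and so $P(\widehat k=k)\to0$. Together with a), this proves the claim.

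For (G), Lemma A.1 b) makes $J_k(\lambda)$ arbitrarily small, uniformly on any interval $[k_1,k_0]$ with $k_1>0$. The same argument gives $\widehat k\xrightarrow{p}0$.

By Lemma A.1 c), for any $\eta>0$ most test points then have $W_{ij(i)}\ge1-\eta$. For these points, (A.9) gives $|\psi_{s_0}(\delta_{j(i)}\varepsilon_{j(i)}-Z_i)|\le C\eta$ for large $n$. Since $\psi$ is strictly increasing, the test point averages of $\phi(Z_i)$ and of $\phi(\delta_{j(i)}\varepsilon_{j(i)})$ differ by $o_p(1)$. By (LLN) and Lemma A.1 a), the latter average tends to $E\phi(\delta\varepsilon)$. □

PROOF OF PROPOSITION 3.2.1. By Lemma A.5 b), it suffices to show that $P(\widehat k\le k_0)\to0$ for each $k_0$. Put $g_t(z)=P(|\varepsilon-z|\le t)$. The distribution function of $|\delta\varepsilon|$ is

$$G_0(t)=\nu_1+(1-\nu_1)\,g_t(0).$$

Take a deterministic sequence $k_n\to\infty$ in $\mathcal K_n$. By (A.9) and Lemma A.5 b), the empirical distribution of the $u_i(k_n)$ converges in probability to the law of $\delta\varepsilon$, whose only median is zero. Lemma A.2 gives

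$$RCV_2(\widehat k)\le S(G_0)^2+o_p(1). \tag{A.12}$$

*Case $\nu_1\ge1-b$.* Here $S(G_0)=0$. By Lemma A.1, for a suitable $\lambda$ we have $\sup_{k\le k_0}J_k(\lambda)\le\nu_{q+1}+2\alpha$, outside an event of probability at most $2\alpha$. Recall that $\nu_{q+1}<1-b$. For $\alpha$ and $t$ small, Lemma A.5 c) then gives $Q_{1-b}>t$ for all $k\le k_0$. By (6), $RCV_2(k)\ge ct^2$ for these $k$, which is incompatible with (A.12).

*Case $\nu_1<1-b$.* For $t>0$, the function $g_t$ is even, and $g_t'(z)=f_0(z+t)-f_0(z-t)<0$ for $z>0$. This is the strict one–dimensional form of the inequality of Anderson (1955).

By Lemma A.1, outside an event of arbitrarily small probability, at least $nE\,p(\mathbf X)^2/2$ cases have $\delta_i=\delta_{j(i)}=1$ and $W_{ij(i)}\ge\lambda$ for all $k\le k_0$. Since $|\Phi_i(0)|\le C|Z_i^0|$, (A.10) provides $\eta>0$ such that $P(|Z_i^0|>\eta)\ge1/2$ for these cases. By symmetry, $P(|Z_i^0+\mu|>\eta)\ge1/4$ for every real $\mu$. Therefore

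$$P(|\varepsilon_i-Z_i^0-\mu|\le t)\le\tfrac34\,g_t(0)+\tfrac14\,g_t(\eta).$$

For every other complete case, this probability is at most $g_t(0)$. With $\pi=E\,p(\mathbf X)^2/8$, define

$$G_1(t)=\nu_1+(1-\nu_1-\pi)\,g_t(0)+\pi\,g_t(\eta).$$

Using (LLN), Lemma A.5 a) and the continuity of $G_1$, we obtain

$$\sup_{k\le k_0}\ \sup_\mu\ n^{-1}\#\{i\le n:|u_i-\mu|\le t\}\le G_1(t)+o_p(1),\qquad t>0. \tag{A.13}$$

Thus $\max(G_n,G_1)$ converges weakly to $G_1$ in probability, uniformly in $k\le k_0$. By Lemma A.2, $\inf_{k\le k_0}RCV_2(k)\ge S(G_1)^2-o_p(1)$ and $S(G_1)>S(G_0)$. This is again incompatible with (A.12). □

PROOF OF PROPOSITION 3.3.1. By Proposition 3.2.1, we may assume that $\nu_1>\nu_{q+1}\ge1-b$. Put $r_n=n^{-2/(d+4)}$. Since $d\ge5$, $r_n=O(n^{-1/d-c})$. We disregard the $o_p(n)$ cases within $2n^{-a_0}\log n$ of the boundary.

Take first $k=\lceil n^{4/(d+4)}\rceil$, and let $a_j$ be any of $w_{ij}$, $\delta_jW_{ij}$ and $(1-\delta_j)W_{ij}$. The weight functions are even, and $fp$ and $f(1-p)$ are Lipschitz. Bernstein's inequality therefore gives $\sum_ja_j(\mathbf x_j-\mathbf x_i)=\widetilde O(r_n)$. For (N), it is applied to balls with radii on a fine grid. A Taylor expansion gives $\sum_ja_j(m_j-m_i)=\widetilde O(r_n)$.

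For the pilot weights this bound holds at all points farther than $h$ from the boundary, so (A.3) gives $\widehat m_j-m_j=\widetilde O(r_n)$ there. With $\omega_i=\sum_j\delta_jW_{ij}$, (A.5) becomes

$$V_i(t)=A\{\omega_i+\theta(1-\omega_i)\}(m_i-t)+\widetilde O(r_n).$$

Since $V_i$ is decreasing, $u_i=\widetilde O(r_n)$ for the incomplete cases. As $\nu_1>1-b$, it follows from (6) that

$$\text{at least }(1-b)n\text{ of the residuals }u_i(\widehat k)\text{ are }O(n^{-1/d-c}). \tag{A.14}$$

It remains to show that, uniformly in $k\le k_0$, only a negligible proportion of the residuals is this small. For the complete cases this follows from Lemma A.5 c).

For an incomplete case, all neighbors with positive weight are within $\widetilde O(n^{-1/d})$. Expanding each term of $V_i(\widehat m_i)$ gives

$$V_i(\widehat m_i)=\Phi_i(0)+D_i+O\{n^{-c}(\omega_i+n^{-1/d})\},\qquad D_i=A\theta\sum_jW_{ij}\,\nabla m(\mathbf x_i)^{\rm T}(\mathbf x_j-\mathbf x_i).$$

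Hence, for some fixed $\xi>0$, a residual as in (A.14) requires

$$|\Phi_i(0)+D_i|\le n^{-2\xi}(\omega_i+n^{-1/d}). \tag{A.15}$$

Suppose that $\omega_i\ge n^{-1/d-\xi}$. The right side of (A.15) is then at most $2n^{-\xi}\omega_i$, while some complete case has weight at least $\omega_i/\log^Cn$. By (A.10), the probability of (A.15) tends to zero uniformly. By (LLN), it holds for $o_p(n)$ such cases.

Suppose instead that $\omega_i<n^{-1/d-\xi}$. Then (A.15) implies $n^{1/d}D_i=O(n^{-\xi})$.

For (N), fix $k\le k_0$. Condition on $\mathbf x_i$, on $j(i)$, on $\|\mathbf x_{j(i)}-\mathbf x_i\|$ and on the other covariates. The direction of $\mathbf x_{j(i)}-\mathbf x_i$ then has a bounded density on the sphere. Moreover, $n^{1/d}\|\mathbf x_{j(i)}-\mathbf x_i\|\,\|\nabla m(\mathbf x_i)\|$ is bounded away from zero in probability. Thus, for some $\eta>0$, we have $n^{1/d}|D_i|\ge\eta$ for most $i$.

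For (G), this bound with one neighbor and Lemma A.1 c) provide $k_1>0$ such that $\inf_{k\le k_1}n^{1/d}|D_i|\ge\eta/2$ for most $i$. On $[k_1,k_0]$, Lemma A.1 b) gives $\omega_i\ge\lambda$ for most $i$, so the present case does not arise.

Since the tolerance is arbitrary, (A.14) implies $P(\widehat k\le k_0)\to0$. Lemma A.5 b) completes the proof. □

PROOF OF PROPOSITION 4.1. The derivation of (A.13) did not use the condition $\nu_1<1-b$.

For $RCV_2^{\rm C}$, repeat it over the complete cases only. The function $G_0$ becomes $g_t(0)$, which has no atom, so its scale is positive. The function $G_1$ becomes $(1-\pi')g_t(0)+\pi'g_t(\eta)$, where $\pi'=\pi/(1-\nu_1)$. The second case of the proof of Proposition 3.2.1 applies and gives $\widehat k\xrightarrow{p}\infty$.

For the averaged criterion, write $RCV_1=\int_0^{c_0}2t\{1-H_n(\widehat\sigma t)\}\,dt$, where $H_n$ is the empirical distribution function of the $|u_i|$. Let $\sigma_0$ be the limit of $\widehat\sigma$. Along $k_n\to\infty$, the criterion tends in probability to $\int_0^{c_0}2t\{1-G_0(\sigma_0t)\}\,dt$. By (A.13) with $\mu=0$, its infimum over $k\le k_0$ is asymptotically at least the same integral with $G_1$ in place of $G_0$, which is strictly larger. Hence $\widehat k\xrightarrow{p}\infty$.

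In both cases, Lemma A.5 b) gives $\mathcal L_n\xrightarrow{p}0$. □
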